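\documentclass[aps,preprint,nofootinbib,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\Th}{\mathcal{T}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Inferring the size of a sparse network of unknown degree distribution from an induced subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grand canonical network ensembles estimate the number of nodes $N$ of a network from the subgraph induced by $n$ of its nodes, provided that the true degree distribution is known. Here we ask whether the subgraph alone determines $N$. For uniformly sampled nodes we show that it does, without any random graph model, if the network has no isolated nodes, a moment of order larger than one of its degrees is bounded, and $N=o(n\ln n)$. The size is encoded in a zero of the generating function of the sampled degrees. We determine the exact range of sizes over which uniformly consistent inference is possible for networks without isolated nodes. It is $N=o(n^{1+1/K})$ for a fixed maximum degree $K\geq2$. Under a bound on $\avg{e^{V(k)}}$, with $V$ convex in $\ln k$ and $\liminf V(k)/\ln k>1$, it is $N=o(n\ln n)$ if $\int^\infty V(k)k^{-3/2}dk$ converges and $N=n^{1+o(1)}$ otherwise. For stretched exponential tails and bounded $N/n$ we also find the optimal exponent of the error. All the impossibility results hold already within the grand canonical ensembles with given degree distribution.
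\end{abstract}

\maketitle

\section{Introduction}

Network data often cover only part of the system that they describe, and it may not be known how large that part is. Bianconi \cite{GC} has addressed this situation with grand canonical ensembles, which are mixtures of exchangeable sparse ensembles \cite{Exch} with different numbers of nodes $N$. Given the subgraph induced by $n$ nodes, these ensembles return a posterior distribution for $N$. The posterior takes as an input the degree distribution $p(k)$ of the entire network. However, an observer who does not know $N$ will rarely know $p(k)$. In this paper we ask whether $N$ can be inferred without it.

At first sight it cannot, since a small sample of a well connected network resembles a large sample of a poorly connected one. In the latent variable ensemble of Ref.~\cite{GC} this ambiguity is exact. The link probability $\theta\theta'/(N+\theta\theta')$, and with it the law of the subgraph, is invariant under $(N,\theta)\to(cN,\sqrt{c}\,\theta)$.

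Existing methods remove the ambiguity by using further information. Estimators of the network size rely on repeated nodes, on the true degrees of the sampled nodes, or on the possibility of exploring the network \cite{Katzir,Kurant,Chen,Kanade}. Methods that use only the induced subgraph estimate other quantities, at a known sampling rate \cite{Frank,Zhang,KW}. Recently Xu et al.\ \cite{Xu} have treated an unknown sampling rate, in a graphex model in which the size of the population is known. The closest earlier result is due to Levina and Priesemann \cite{LP}. They recover the size of a system from a subsampled distribution of avalanche sizes, assuming that the original distribution is a power law. We are not aware of an estimator of $N$ that uses only the induced subgraph and leaves the degree distribution unspecified.

Here we show that the knowledge of $p(k)$ can be replaced by the condition $p(0)=0$, which holds in every connected network, together with a mild bound on the hubs. The network is otherwise arbitrary and can have communities, clustering and degree correlations. We find exactly how large it can be with respect to the sample (Theorem \ref{th1}) and, for stretched exponential tails and a sample containing a positive fraction of the nodes, the optimal exponent of the error (Theorem \ref{th2}).

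Our analysis borrows from the theory of sampling at a \emph{known} rate. The factor $\ln n$ is familiar from the estimation of unseen species \cite{VV,OSW,JPW}, and a transition at sampling rate $1/2$ appears in Refs.~\cite{Murai,PSW}. The use of analytic continuation goes back to Moitra and Saks \cite{MS}. We take the three-lines bound (\ref{three}) and the form of the test function (\ref{test}) from Refs.~\cite{PSW,JPW}. That thinning can in general be undone only up to a point is known for point processes \cite{Yannaros}. To these ideas we add a bound that controls the unknown rate itself (Lemma \ref{stab}), a comparison that transfers lower bounds from independent degrees to the entire subgraph (Lemma \ref{comp}), and theta function perturbations that respect a prescribed tail (Lemma \ref{flat}).

\section{The inference problem and the main results}

We consider a simple network $G$ of $N$ nodes with degrees $k_i$. We observe, up to isomorphism, the subgraph $\hat G$ induced by a uniformly random set of $n$ nodes, including those that are isolated in $\hat G$. We indicate with $\bm\kappa=(\kappa_1,\ldots,\kappa_n)$ the degrees in $\hat G$ and with $\rho=n/N$ the unknown sampling rate. An estimator $\tilde N$ is any function of $\hat G$, possibly randomized.

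Let $\Cl$ be a class of networks. We say that a sequence $\Lambda(n)\geq n$ is \emph{within reach} for $\Cl$ if some estimator satisfies, for every $\eta>0$,
\begin{equation}
\lim_{n\to\infty}\ \sup_{G\in\Cl,\ n\leq N\leq\Lambda(n)}\PP\left(|\tilde N/N-1|>\eta\right)=0 .
\end{equation}

Two examples show which restrictions are needed. First, the subgraph of $G$ induced by $N'\geq n$ random nodes produces the same law of $\hat G$ as $G$ does. This smaller network typically has isolated nodes, and we will exclude it for this reason. Secondly, a bound on the average degree is not enough. Stars with $2n$ and $3n$ nodes both produce a subgraph without links with probability at least $1/2$.

We therefore consider the following classes.
\begin{itemize}
\item[(1)] \emph{Networks with a cutoff.} For fixed $K\geq2$, the class $\Cl_K$ contains all the networks with $1\leq k_i\leq K$ for every $i$.
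\item[(2)] \emph{Networks with a bound on the tail.} Let $V:[1,\infty)\to[0,\infty)$ be nondecreasing, with $V(e^t)$ convex in $t$ and $\liminf_{k\to\infty}V(k)/\ln k>1$, and let $B>e^{V(1)}$. The class $\Cl(V,B)$ contains all the networks without isolated nodes such that
\begin{equation}
\avg{e^{V(k)}}=\frac1N\sum_{i=1}^Ne^{V(k_i)}\leq B .
\end{equation}
We put $V(0)=V(1)$ and $I(V)=\int_1^\infty V(k)k^{-3/2}dk$.
\end{itemize}

\begin{theorem}\label{th1}
The sequence $\Lambda(n)$ is within reach
\begin{itemize}
\item[(a)] for $\Cl_K$, if and only if $\Lambda(n)=o(n^{1+1/K})$;
\item[(b)] for $\Cl(V,B)$ with $I(V)=\infty$, if and only if $\Lambda(n)=n^{1+o(1)}$;
\item[(c)] for $\Cl(V,B)$ with $I(V)<\infty$, if and only if $\Lambda(n)=o(n\ln n)$.
\end{itemize}
Cases (b) and (c) are attained by a single estimator, Eq.~(\ref{md}), which does not depend on $V$, $B$ or $\Lambda$.
\end{theorem}

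A bound on any moment $\avg{k^\alpha}$ with $\alpha>1$ falls in case (c). This covers scale-free networks with exponent larger than two. The choice $V(k)=k^\beta$ falls in case (c) for $0<\beta<1/2$ and in case (b) for $\beta\geq1/2$. No admissible $V$ gives an intermediate range.

\begin{theorem}\label{th2}
Fix $\lambda>1$, an integer $m\geq1$, numbers $b,\beta\in(0,1)$, and $B>\exp(m^\beta)$. Consider the networks of $\Cl(k^\beta,B)$ with $n\leq N\leq\lambda n$ in which at least $bN$ nodes have degree at most $m$, and put
\begin{equation}
\zeta=\frac{1}{2m\max(1,\lambda-1)} .
\end{equation}
For every $\eta>0$ the estimator (\ref{md}) satisfies $|\tilde N/N-1|\leq n^{-\zeta+\eta}$ with probability tending to one, uniformly over these networks. No estimator does so with $n^{-\zeta-\eta}$ in place of $n^{-\zeta+\eta}$.
\end{theorem}

In particular, for networks in this class with a positive fraction of leaves, the relative error $n^{-1/2+o(1)}$ can be guaranteed precisely when at least half of the nodes are observed.

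The positive statements are proved in Sec.~\ref{sec:up} and the negative ones in Sec.~\ref{sec:low}. We indicate with $c$ and $C$ positive constants that do not depend on $n$ and can change from line to line.

\section{Inferring the size of the network}\label{sec:up}

To a summable sequence $u=(u(k))_{k\geq0}$ we associate the generating function $g_u(x)=\sum_ku(k)x^k$ and the binomial thinning $\Th_\rho u$, given by
\begin{equation}
\Th_\rho u(j)=\sum_ku(k)\binom kj\rho^j(1-\rho)^{k-j},\qquad g_{\Th_\rho u}(z)=g_u(1-\rho+\rho z).
\end{equation}
Note that $\Th_\rho\Th_a=\Th_{\rho a}$. In this section $p$ and $\hat p$ are the empirical degree distributions of $G$ and $\hat G$. It is well known that $\hat p$ approximates $\Th_\rho p$ \cite{Frank,SWM}. If $p(0)=0$, the polynomial $g_p$ vanishes at the origin and is positive on $(0,\infty)$. Therefore the largest real zero $z^\star$ of $g_{\Th_\rho p}$ obeys
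\begin{equation}
N=n(1-z^\star),\label{zero}
\end{equation}
whatever the degree distribution. The difficulty is that for $\rho<1/2$ this zero lies outside the unit disc, where the noise in $\hat p$ is amplified.

To prove uniform statements it is enough to treat an arbitrary sequence of admissible networks, and we can pass to subsequences.

\subsection{The case of networks with a cutoff}

A multiple zero can leave the real axis under the effect of the noise. We therefore use all the complex zeros and define
\begin{equation}
\tilde N=n\,\min\Big\{\|u\|:\ \sum_{i=1}^n(1-u)^{\kappa_i}=0\Big\},\qquad\|u\|=|\re u|+K|\im u|,\label{root}
\end{equation}
with $\tilde N=n$ if there are no zeros. Let $G\in\Cl_K$ and $N=o(n^{1+1/K})$, so that $n\rho^K\to\infty$. We can assume that $p$ converges to a distribution $p_\infty$ on $\{1,\ldots,K\}$.

The variable $X_j=\sum_i\binom{\kappa_i}{j}$ counts the stars of $G$, formed by a centre and $j$ of its neighbours, whose nodes are all sampled. Hence for $0\leq j\leq K$
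\begin{equation}
\EE X_j=(1+o(1))\,n\rho^j\sum_kp(k)\binom kj .
\end{equation}
Each star intersects a bounded number of other stars, and the events that two disjoint stars are sampled are negatively correlated. Thus $\mathrm{Var}\,X_j\leq C\,\EE X_j$, and the coefficients of
\begin{equation}
\frac1n\sum_{i=1}^n(1-y/\rho)^{\kappa_i}=\sum_{j=0}^K\frac{X_j}{n\rho^j}(-y)^j\label{poly}
\end{equation}
converge in probability to those of $g_{p_\infty}(1-y)$.

This limit vanishes at $y=1$ and has no zero with $\|y\|<1$. Indeed, if $\|y\|<1$ then $x=1-y$ is nonzero and $|\arg x|<1/K$, so that $\re x^k>0$ for $1\leq k\leq K$. By Hurwitz's theorem the smallest norm of a zero of (\ref{poly}) tends to one in probability. This norm equals $\tilde N/N$, which proves sufficiency in Theorem \ref{th1}(a).

\subsection{An estimator for networks without a cutoff}

Among all the rates $\tilde\rho\in(0,1]$ and all the probability distributions $\tilde p$ on $\{1,2,\ldots\}$, we choose a pair that comes within $1/n$ of
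\begin{equation}
\inf_{\tilde\rho,\tilde p}\ \|\Th_{\tilde\rho}\tilde p-\hat p\|_1,\qquad\mbox{and we put}\quad\tilde N=n/\tilde\rho .\label{md}
\end{equation}
No condition is imposed on the tail of $\tilde p$. Since the true pair $(\rho,p)$ is a candidate,
\begin{equation}
\epsilon:=\|\Th_{\tilde\rho}\tilde p-\Th_\rho p\|_1\leq2\|\hat p-\Th_\rho p\|_1+1/n .\label{eps}
\end{equation}

\begin{lemma}\label{conc}
For every network without isolated nodes and every integer $J\geq1$,
\begin{equation}
\EE\|\hat p-\Th_\rho p\|_1\leq6\sqrt{J\avg{k^2}/n}+2\sum_{k\geq J}p(k).
\end{equation}
\end{lemma}

\emph{Proof.} Order the nodes at random and let $n'$ be an independent binomial variable with parameters $N$ and $\rho$. Let $Y(j)$ and $Y'(j)$ count the nodes of degree $j$ in the subgraphs induced by the first $n$ and the first $n'$ nodes. Adding node $i$ to a sample changes the vector of counts by at most $1+2k_i\leq3k_i$ in the $\ell^1$ norm. Hence $\EE\|Y-Y'\|_1\leq3\avg{k}\EE|n-n'|\leq3\avg k\sqrt n$.

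The second sample contains each node independently with probability $\rho$. Therefore $\EE Y'=n\Th_\rho p$, and the Efron--Stein inequality gives $\sum_j\mathrm{Var}\,Y'(j)\leq\rho\sum_i(3k_i)^2=9n\avg{k^2}$. By the Cauchy--Schwarz inequality, the degrees $j<J$ contribute at most $3\sqrt{Jn\avg{k^2}}$ to $\EE\|Y'-\EE Y'\|_1$. The others contribute at most $2\sum_{j\geq J}\EE Y'(j)\leq2n\sum_{k\geq J}p(k)$. \hfill$\square$

In $\Cl(V,B)$ a moment $\avg{k^\alpha}$ with $\alpha>1$ is bounded. Thus $\avg k\leq D$ for a constant $D$, the maximum degree is $O(N^{1/\alpha})$, and $\avg{k^2}=O(N^{1/\alpha})$. If $N=n^{1+o(1)}$, we take for $J$ a small power of $n$ and use Markov's inequality to obtain
\begin{equation}
\epsilon\leq n^{-c}\quad\mbox{with probability tending to one.}\label{small}
\end{equation}

We now bring the true and the fitted distributions to a common sampling rate. Put
\begin{equation}
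s=\max(\rho,\tilde\rho),\qquad a=\frac{\min(\rho,\tilde\rho)}{s},\qquad q=\Th_{\rho/s}p,\qquad\tilde q=\Th_{\tilde\rho/s}\tilde p,
\end{equation}
and let $F=g_q-g_{\tilde q}$ and $\delta=\max_{0\leq x\leq1}|F(x)|$. Then $\|\Th_sq-\Th_s\tilde q\|_1=\epsilon$, and $\tilde N/N$ equals $a$ or $1/a$.

\begin{lemma}\label{stab}
If $\avg k\leq D$ and $\epsilon\leq1$, then
\begin{eqnarray}
1-a&\leq&e\,\delta^{1/(2D+2)},\label{jensen}\\
\delta&\leq&2\,\epsilon^{\min(1,\,s/(1-s))}.\label{three}
\end{eqnarray}
\end{lemma}

\emph{Proof.} For Eq.~(\ref{jensen}) we can assume $a<1$ and $\delta\leq2^{-D-1}$, since otherwise it is trivial. One of $q,\tilde q$ is not thinned and has no mass at zero. The other is $u=\Th_av$ with $v\in\{p,\tilde p\}$. Therefore
\begin{equation}
\delta\geq|F(0)|=\sum_kv(k)(1-a)^k .\label{atzero}
\end{equation}
The mean of $q$ is at most $D$, so $g_q(1/2)\geq2^{-D}$ by Jensen's inequality. Hence
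\[
\sum_kv(k)(1-a/2)^k=g_u(1/2)\geq2^{-D}-\delta\geq2^{-D-1}.
\]
Let $\gamma=\ln(1-a)/\ln(1-a/2)\geq1$. A second application of Jensen's inequality shows that the right side of Eq.~(\ref{atzero}) is at least $g_u(1/2)^\gamma\geq e^{-(D+1)\gamma}$. Since $\gamma\leq-2\ln(1-a)/a\leq2-2\ln(1-a)$, Eq.~(\ref{jensen}) follows.

For Eq.~(\ref{three}) we follow Ref.~\cite{PSW}. We have $|F|\leq2$ on the unit disc and $|F|\leq\epsilon$ on the disc $|x-(1-s)|\leq s$. In the variable $w=(1+x)/(1-x)$ these discs become the half planes $\re w\geq0$ and $\re w\geq(1-s)/s$, and $[0,1)$ becomes $[1,\infty)$. Hadamard's three-lines theorem gives the claim. \hfill$\square$

\subsection{The case of heavy tails}

If $N=o(n\ln n)$, then $s\ln n\geq\rho\ln n\to\infty$. On the event (\ref{small}), Eq.~(\ref{three}) gives $\delta\leq2n^{-cs}\to0$, and Eq.~(\ref{jensen}) gives $a\to1$. This proves sufficiency in Theorem \ref{th1}(c).

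\subsection{The case of light tails}

Let $I(V)=\infty$ and $N=n^{1+o(1)}$. By Eq.~(\ref{jensen}) it is enough to show that $\delta\to0$ along every sequence of outcomes with $\epsilon\leq n^{-c}$. If $s$ is bounded away from zero this follows from Eq.~(\ref{three}), so we assume $s\to0$.

The convex function $\Phi(t)=V(e^t)$ has $\Phi'(t)\to\infty$, since otherwise $I(V)$ would be finite. Thinning decreases the degrees, so $\sum_kq(k)e^{V(k)}\leq B$, and every moment of $q$ is bounded. Along a subsequence $q$ converges, with all its moments, to a distribution $q_\infty$ obeying the same inequality.

We claim that no other distribution on $[0,\infty)$ has the same moments $\mu_j$ as $q_\infty$. By Carleman's criterion \cite{Schm} it is enough to check that $\sum_j\mu_j^{-1/(2j)}=\infty$. Let $t_j=\inf\{t\geq0:\Phi'(t)\geq j\}$. Then $\mu_j\leq B\sup_{t\geq0}e^{jt-\Phi(t)}\leq Be^{jt_j}$, and
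\begin{equation}
\sum_{j\geq1}e^{-t_j/2}=\frac12\int_0^\infty\#\{j:t_j\leq t\}\,e^{-t/2}dt\geq\frac12\int_0^\infty(\Phi'(t)-1)e^{-t/2}dt .
\end{equation}
The last integral diverges, because $\int_0^\infty\Phi'(t)e^{-t/2}dt=I(V)/2-V(1)$. This proves the claim.

We have no control on the moments of $\tilde q$, but we can control them after an exponential damping. For every fixed $j\geq0$,
\begin{equation}
\Big|\sum_k\binom kj(1-s)^k\,[q(k)-\tilde q(k)]\Big|=\Big(\frac{1-s}{s}\Big)^j|\Th_sq(j)-\Th_s\tilde q(j)|\leq\epsilon\rho^{-j}\to0 .
\end{equation}
Since $s\to0$, the damping does not change the limits of the moments of $q$. Thus the measure $(1-s)^k\tilde q(k)$ has total mass tending to one and moments tending to $\mu_j$. By the method of moments it converges to $q_\infty$. The damping removes a vanishing mass, so $\tilde q$ also converges to $q_\infty$. Hence $\delta\leq\|q-\tilde q\|_1\to0$, which proves sufficiency in Theorem \ref{th1}(b).

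\subsection{The error when a positive fraction of the nodes is observed}

In the setting of Theorem \ref{th2} the degrees are at most $[\ln(BN)]^{1/\beta}$. We apply Lemma \ref{conc} with $J$ just above this value. For every $\eta'>0$ we obtain $\epsilon\leq n^{-1/2+\eta'}$ with probability tending to one. Since $s\geq1/\lambda$, for small $\eta'$ Lemma \ref{stab} gives $\delta\leq2n^{-m\zeta+\eta'}\to0$ and $a\to1$.

The functions $F$ are bounded on the unit disc and tend to zero on $[0,1]$. By Vitali's theorem, $q(k)-\tilde q(k)\to0$ for every $k$. Moreover $\Th_a$ changes the probability of $\{0,\ldots,m\}$ by at most $(m+1)(1-a)$. Therefore both $p$ and $\tilde p$ eventually give mass at least $b/2$ to $\{1,\ldots,m\}$, and Eq.~(\ref{atzero}) yields
\begin{equation}
(1-a)^m\leq2\delta/b .
\end{equation}
Taking $\eta'<\eta$ proves the first part of Theorem \ref{th2}.

\section{Ensembles of different size that cannot be distinguished}\label{sec:low}

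\subsection{The subgraph of the ensemble with given degree distribution}

From now on $p$ is the parameter of an ensemble. Conditioned on its size, the grand canonical ensemble of Ref.~\cite{GC} is the following random network $\mathbb G(N,p)$. The $N$ degrees are drawn independently from $p$, conditioned on being graphical and on having sum $\ell=2\lfloor\avg kN/2\rfloor$, where $\avg k=\sum_kkp(k)$. The network is then uniform among the simple networks with these degrees. By exchangeability we can take the sampled nodes to be $1,\ldots,n$.

We call a sequence of pairs $(N,p)$, indexed by $n$, \emph{tame} if there are a fixed integer $m\geq1$ and fixed $c_0,\beta_0,C_0>0$ such that
\begin{equation}
p(0)=0,\quad p(m),\,p(m+1)\geq c_0,\quad\sum_kp(k)e^{k^{\beta_0}}\leq C_0,\quad n^{-2/3}\leq\rho\leq1-c_0 .
\end{equation}
We use the local limit theorem \cite{Petrov,DM} in the following form. A sum of $r$ independent degrees takes each integer value within $O(\sqrt r)$ of its mean with probability of exact order $r^{-1/2}$. This holds uniformly over a tame sequence, because the third moments are bounded and $|g_p(e^{\mi t})|\leq1-ct^2$ on $[-\pi,\pi]$.

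With probability $1-o(1/N)$, all of $N$ independent degrees are at most $\Delta=(\ln N)^{2/\beta_0}$. For large $N$ such a sequence is graphical if its sum is even. Thus the event on which we condition has probability of order $N^{-1/2}$, and the degrees of $\mathbb G(N,p)$ are with high probability far below the structural cutoff. Chebyshev's inequality gives deviation probabilities $O(1/N)$ before conditioning. Hence in $\mathbb G(N,p)$
\begin{equation}
\frac1N\sum_i\psi(k_i)-\sum_kp(k)\psi(k)\to0\ \mbox{ in probability, if }\sum_kp(k)\psi(k)^2=O(1).\label{lln}
\end{equation}

The sampled degrees are not independent. However they can be compared with the product measure $R=(\Th_\rho p)^{\otimes n}$, as we show in Appendix \ref{apA}.

\begin{lemma}\label{comp}
For a tame sequence there is $c>0$ such that, for large $n$ and every set $A$ of sequences with even sum, the ensemble $\mathbb G(N,p)$ satisfies
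\begin{equation}
\PP(\bm\kappa\in A)\geq c\,[R(A)-1/20].
\end{equation}
\end{lemma}

\begin{lemma}\label{two}
Let $(N,p)$ and $(N',p')$ be tame, with $N'=aN<N$. Suppose that both ensembles belong to a class $\Cl$ with probability tending to one, and that their product measures have total variation distance $d_{TV}(R,R')\leq1/4$. Then no estimator has relative error smaller than $(1-a)/2$ with probability tending to one uniformly over the networks of $\Cl$ of sizes $N$ and $N'$.
\end{lemma}

\emph{Proof.} Replacing $\hat G$ with another subgraph having the same $\bm\kappa$ preserves the degrees of $G$, and hence its probability. Thus in both ensembles $\hat G$ is uniform given $\bm\kappa$. The two laws of $\hat G$ are therefore at the same total variation distance as the two laws of $\bm\kappa$.

Let $E$ be the set of sequences with even sum. We have $R(E)=[1+g_p(1-2\rho)^n]/2\to1/2$, because $|g_p(1-2\rho)|\leq|1-2\rho|$. For every set $A$, Lemma \ref{comp} applied to $A\cap E$ and to $E\setminus A$ gives, for large $n$,
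\[
\PP(\bm\kappa\in A)+\PP'(\bm\kappa\notin A)\geq c\,[R(E)-1/4-1/10]\geq c/10 .
\]
So no test distinguishes the two ensembles with vanishing probability of error. An estimator with the stated accuracy would provide such a test. \hfill$\square$

\subsection{Hiding the isolated nodes of a smaller network}

Let $1/2\leq a<1$, $N'=aN$ and $\rho'=n/N'=\rho/a$. The distribution $q=\Th_ap$ satisfies $\Th_{\rho'}q=\Th_\rho p$, but it has a mass $q(0)=g_p(1-a)\leq1-a$ at zero. We remove this mass by putting
\begin{equation}
p'=q-q(0)f,\qquad\mbox{so that}\qquad\Th_{\rho'}p'-\Th_\rho p=-q(0)\,\Th_{\rho'}f.\label{alt}
\end{equation}
Here $f$ is a real sequence such that, for some $\theta\leq1/2$,
\begin{equation}
f(0)=1,\qquad\sum_kf(k)=0,\qquad q(0)|f(k)|\leq\theta\,q(k)\quad\mbox{for }k\geq1 .\label{cond}
\end{equation}
Then $p'$ is a probability distribution with $p'(0)=0$. For $k\geq1$ and every nondecreasing $\psi\geq0$ it satisfies
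\begin{equation}
p'(k)\geq(1-\theta)a^kp(k),\qquad\sum_kp'(k)\psi(k)\leq(1+\theta)\sum_kp(k)\psi(k).\label{dom}
\end{equation}
In particular $p'$ inherits the conditions that tameness imposes on $p$.

To check Eq.~(\ref{cond}) we will use the bound
\begin{equation}
\Th_ap(k)\geq\frac{p(i)}{i+1},\qquad i=\lceil k/a\rceil-1\geq k,\label{mode}
\end{equation}
valid for $k\geq1$ and every $0<a<1$. It holds because $k=\lfloor(i+1)a\rfloor$ is a mode of the binomial distribution with parameters $i$ and $a$. It remains to choose, in each case, a sequence $f$ whose thinning is small.

\subsection{The cases of a cutoff and of light tails}

Suppose that $\Lambda(n)\geq c_1n^{1+1/K}$ along a subsequence. Let $p$ be a fixed distribution with support $\{1,\ldots,K\}$ and let $g_f(x)=(1-x)^K$. Since $q(k)\geq2^{-K}p(k)$, Eq.~(\ref{cond}) holds with $\theta=O(1-a)$. We take $a$ rational, and let $N$ be the largest multiple of its denominator not exceeding $c_1n^{1+1/K}$.

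The generating function of $\Th_{\rho'}f$ is $[\rho'(1-z)]^K$. Hence for large $n$
\begin{equation}
d_{TV}(R,R')\leq\frac n2\,q(0)\,(2\rho')^K\leq(1-a)(4/c_1)^K .
\end{equation}
For $a$ close to one this is at most $1/4$. Both pairs are tame and both ensembles lie in $\Cl_K$. Lemma \ref{two} then proves necessity in Theorem \ref{th1}(a).

If $\Lambda(n)$ is not $n^{1+o(1)}$, then $\Lambda(n)\geq n^{1+1/K}$ along a subsequence for some $K\geq2$. We repeat the construction with $p(1)$ so close to one that $\sum_kp(k)e^{V(k)}<B$. By Eqs.~(\ref{lln}) and (\ref{dom}), for $a$ close to one both ensembles lie in $\Cl(V,B)$ with probability tending to one. This proves necessity in Theorem \ref{th1}(b).

\subsection{The case of heavy tails}

When $I(V)<\infty$ we can make $\Th_\rho f$ exponentially small in $1/\rho$. The following lemma is proved in Appendix \ref{apB}.

\begin{lemma}\label{flat}
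Let $W$ be nondecreasing on $[1,\infty)$, with $W(k)\geq k^{1/4}$ and $I(W)<\infty$, and let $H>0$. There is a real sequence $f$ with $f(0)=1$, $\sum_kf(k)=0$ and $|f(k)|\leq Ce^{-W(k)}$ for $k\geq1$, such that $\|\Th_\rho f\|_1\leq e^{-H/\rho}$ for all sufficiently small $\rho$.
\end{lemma}

Suppose that $\Lambda(n)\geq c_1n\ln n$ along a subsequence. Put $p(k)=\tau\exp[-2V(k)-k^{1/4}]$ for $k\geq2$ and assign the remaining mass to $k=1$. For small $\tau>0$ the distribution $p$ is nonincreasing on $k\geq1$, with $\sum_kp(k)e^{V(k)}<B$ and $\sum_kp(k)e^{2V(k)}<\infty$. For all $a\in[1/2,1)$ and $k\geq1$, Eq.~(\ref{mode}) gives
\begin{equation}
q(k)\geq\frac{p(2k)}{2k}=\tau e^{-W(k)},\qquad W(k)=2V(2k)+(2k)^{1/4}+\ln(2k).
\end{equation}

We take $f$ from Lemma \ref{flat} with this $W$ and with $H=3/c_1$. Since $f$ does not depend on $a$, Eq.~(\ref{cond}) holds with $\theta=O(1-a)$. We fix a rational $a$ close to one, and let $N$ be the largest multiple of its denominator not exceeding $c_1n\ln n$. Both pairs are tame. By Eqs.~(\ref{lln}) and (\ref{dom}), both ensembles lie in $\Cl(V,B)$ with probability tending to one. Finally
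\begin{equation}
d_{TV}(R,R')\leq ne^{-H/\rho'}\leq n^{-1/2+o(1)} .
\end{equation}
Lemma \ref{two} proves necessity in case (c), and the proof of Theorem \ref{th1} is complete.

\subsection{The case in which a positive fraction of the nodes is observed}

To prove the second part of Theorem \ref{th2} we can assume $\eta<1$. Let $N=\lfloor\lambda n\rfloor$ and $N'=N-\lceil Nn^{-\zeta-\eta/2}\rceil$. Then $1-a$ is of order $n^{-\zeta-\eta/2}$, and $\rho,\rho'\to1/\lambda$.

Fix $\beta'\in(\beta,1)$. Put $p(k)=\tau\exp(-k^{\beta'})$ for $k>m$ and assign the remaining mass to $k=m$. For small $\tau>0$ the distribution $p$ is nonincreasing on $k\geq m$, with $p(m)>b$ and $\sum_kp(k)\exp(k^\beta)<B$. We have $q(0)\leq y:=(1-a)^m$. For a fixed $\alpha\in(1/2,1)$ we define
\begin{equation}
g_f(x)=(1-x)\exp\Big(-\frac{t\alpha x}{1-\alpha x}\Big),\qquad t=\begin{cases}0&\mbox{if }\lambda\leq2,\\ 2\alpha\ln(1/y)&\mbox{if }\lambda>2.\end{cases}\label{test}
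\end{equation}

On $|x|<1/\alpha$ we have $\re[\alpha x/(1-\alpha x)]\geq-1/2$, so Cauchy's estimate gives $q(0)|f(k)|\leq3y^{1-\alpha}\alpha^k$. This is $o(q(k))$ uniformly in $k\geq m$, since $q(k)\geq p(2k)/(2k)$. For $1\leq k<m$ we have $|f(k)|\leq C(1+t)^k$ and $q(k)\geq c(1-a)^{m-k}$, so again $q(0)|f(k)|=o(q(k))$. Thus Eq.~(\ref{cond}) holds with $\theta\to0$. By Eqs.~(\ref{lln}) and (\ref{dom}), both ensembles lie in the class of Theorem \ref{th2} with probability tending to one.

Let $r=1-\alpha(1-\rho')\geq\rho'$. For $|z|<1/\alpha$ and $x=1-\rho'+\rho'z$, the point $\alpha x$ lies in the disc of centre $1-r$ and radius $r$. Hence $\re[\alpha x/(1-\alpha x)]\geq1/(2r)-1$, and Cauchy's estimate gives
\begin{equation}
q(0)|\Th_{\rho'}f(j)|\leq3y^\xi\alpha^j,\qquad\xi=\begin{cases}1&\mbox{if }\lambda\leq2,\\ 1+\alpha(1/r-2)&\mbox{if }\lambda>2.\end{cases}
\end{equation}
By Eq.~(\ref{mode}) we have $\Th_\rho p(j)\geq c\exp(-Cj^{\beta'})$ for $j\geq m$, and $\Th_\rho p(j)\geq c$ for $j<m$. Therefore
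\begin{equation}
\chi^2=\sum_j\frac{[\Th_{\rho'}p'(j)-\Th_\rho p(j)]^2}{\Th_\rho p(j)}\leq Cy^{2\xi}\leq Cn^{-2m\xi(\zeta+\eta/2)} .
\end{equation}
Letting $n\to\infty$ and then $\alpha\to1$, we find $\xi\to\max(1,\lambda-1)=1/(2m\zeta)$. We can thus fix $\alpha$ so that $n\chi^2\to0$. Then $d_{TV}(R,R')^2\leq(1+\chi^2)^n-1\to0$. Since $n^{-\zeta-\eta}<(1-a)/2$ for large $n$, Lemma \ref{two} completes the proof of Theorem \ref{th2}.

\section{Conclusions}

We have shown that a random induced subgraph reveals the size of a network without isolated nodes, even when the degree distribution is unknown, under a bound on the tail of the degrees. With a cutoff $K$ and a known average degree, the count of the sampled links, $X_1/2$, already determines $N$ up to $N=o(n^2)$. Not knowing the degree distribution reduces this range to $o(n^{1+1/K})$. Without a cutoff it reduces it to $n^{1+o(1)}$ or to $o(n\ln n)$, according to whether $I(V)$ diverges or converges.

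These results have a direct Bayesian consequence. Suppose that the grand canonical ensemble is completed with a prior on $p(k)$, and that the resulting prior gives probability $1-o(1)$ to networks of one of our classes with sizes within reach. If $N_{\rm post}$ is drawn from the posterior, the pairs $(N_{\rm post},\hat G)$ and $(N,\hat G)$ have the same law. Both sizes are then close to $\tilde N$, so $N_{\rm post}/N\to1$ in probability under the joint law. In the latent variable ensemble, instead, the likelihood is constant along $(N,\theta)\to(cN,\sqrt c\,\theta)$. The two ensembles of Ref.~\cite{GC} therefore behave very differently once their parameters have to be learned from the data.

Our statements are asymptotic and concern uniform sampling of the nodes. We have not studied the performance of the estimators at moderate $n$, nor sampling that is biased by the degree.

\appendix

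\section{Proof of Lemma \ref{comp}}\label{apA}

Let $\PP^*$ be the law obtained by drawing $N$ independent degrees conditioned on having sum $\ell$, and then pairing the stubs uniformly. Given the degrees, a pairing conditioned on being simple yields a uniform simple network. Therefore
\begin{equation}
\PP(\bm\kappa\in A)\geq\PP^*(\bm\kappa\in A,\ \mbox{the pairing is simple}).\label{A0}
\end{equation}

We mark a stub of a sampled node if its partner also belongs to a sampled node. Let $\omega$ consist of $k_1,\ldots,k_n$ and of the set of marked stubs, so that node $i$ has $\kappa_i$ marked stubs. Let $R^*$ be the law of $\omega$ when $k_1,\ldots,k_n$ are independent with law $p$ and each stub is marked independently with probability $\rho$. Under $R^*$ the sequence $\bm\kappa$ has law $R$. We put
\begin{equation}
S=\sum_{i\leq n}k_i,\quad T=\sum_{i\leq n}\kappa_i,\quad M=S-T,\quad Q=\ell-S,\quad U=Q-M .
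\end{equation}
We call $\omega$ typical if $\max_{i\leq n}k_i\leq\Delta$ and
\begin{equation}
|S-\rho\ell|\leq C_1\sqrt n,\quad|T-\rho^2\ell|\leq C_1\sqrt{\rho n},\quad\sum_{i\leq n}k_i^2\leq C_1n,\quad\sum_{i\leq n}\kappa_i^2\leq C_1\rho n .
\end{equation}
Under $R^*$ we have $\EE\kappa_i^2\leq\rho\avg{k^2}$. By the inequalities of Markov and Chebyshev we can fix $C_1$ so that, for large $n$, $\omega$ is typical with $R^*$-probability at least $19/20$.

For typical $\omega$, the number $T$ is of order $\rho n\geq n^{1/3}$, the number $M$ is of order $n$, and $Q$ and $U=(1-\rho)^2\ell+O(\sqrt n)$ are of order $N$. We will show that every typical $\omega$ with $T$ even satisfies
\begin{equation}
\PP^*(\omega)\geq cR^*(\omega),\qquad\PP^*(\mbox{the pairing is simple}\,|\,\omega)\geq c .\label{A1}
\end{equation}
Summing over the typical $\omega$ with $\bm\kappa\in A$ and using Eq.~(\ref{A0}) then proves the lemma.

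\emph{The first inequality.} Counting the pairings compatible with $\omega$ we find
\begin{equation}
\frac{\PP^*(\omega)}{R^*(\omega)}=\frac{p^{*(N-n)}(Q)}{p^{*N}(\ell)}\times\frac{(T-1)!!\,(Q!/U!)\,(U-1)!!}{(\ell-1)!!\ \rho^T(1-\rho)^M},
\end{equation}
where $p^{*r}$ is the $r$-fold convolution of $p$. The first factor is bounded below by the local limit theorem. For the second we use Stirling's formula, by which $(j-1)!!$ is of order $(j/e)^{j/2}$ for even $j$, and the identity $T/2+Q-U/2=\ell/2$. With $\Psi(x,y)=x\ln(x/y)-x+y$, the logarithm of the second factor equals
\begin{equation}
\tfrac12\Psi(T,\rho^2\ell)+\Psi\big(Q,(1-\rho)\ell\big)-\tfrac12\Psi\big(U,(1-\rho)^2\ell\big)+O(1),
\end{equation}
since the linear terms cancel. As $0\leq\Psi(x,y)\leq(x-y)^2/y$, the first two terms are nonnegative and the third is $O(n/N)$. This proves the first inequality.

\emph{The second inequality.} We use two formulae of McKay \cite{McKay85,McKay84}. For a degree sequence $d_i$ with $\max_id_i^4=o(\sum_id_i)$, put $\nu=\sum_id_i(d_i-1)/\sum_id_i$. A uniform pairing with these degrees is simple with probability $\exp[-\nu/2-\nu^2/4+o(1)]$. A uniform bipartite pairing between two such sequences with equal sums is simple with probability $\exp[-\nu\nu'/2+o(1)]$.

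Given $\omega$, the unsampled degrees are independent variables conditioned on having sum $Q$, an event of probability at least $cN^{-1/2}$. As in Eq.~(\ref{lln}), with probability $1-o(1)$ they are at most $\Delta$ and satisfy $\sum_{i>n}k_i^2\leq CN$. Given these degrees, the $M$ unsampled stubs that are paired with the sample form a uniform subset of the $Q$ unsampled stubs. If $e_i$ of them belong to node $i$, then
\[
\EE\sum_{i>n}e_i(e_i-1)\leq(M/Q)^2\sum_{i>n}k_i^2\leq CM .
\]
So this sum is at most $2CM$ with probability at least $1/2$.

Given also this subset, the pairing consists of three independent uniform pairings. They involve the $T$ stubs inside the sample, the $U$ stubs outside it, and the $M$ stubs on each side of the bipartite part. In each of them the number of stubs is at least $cn^{1/3}$, the degrees are at most $\Delta=n^{o(1)}$, and the parameters $\nu,\nu'$ are bounded. By McKay's formulae all three are simple with probability bounded below. This proves Eq.~(\ref{A1}). \hfill$\square$

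\section{Proof of Lemma \ref{flat}}\label{apB}

Fix an integer $d\geq6H$ and put $w(t)=W(d\,t^2)$. The condition $I(W)<\infty$ gives $\int_1^\infty w(t)t^{-2}dt<\infty$.

We begin with the classical construction of a compactly supported distribution with a rapidly decaying Fourier transform \cite{Ingham}. For $i\geq1$ let $t_i=\inf\{t\geq1:w(t)\geq i\}$. Then
\[
\sum_i\frac1{t_i}=\int_1^\infty\#\{i:t_i\leq t\}\,\frac{dt}{t^2}\leq\int_1^\infty w(t)\frac{dt}{t^2}<\infty .
\]
Choose $i_0$ with $\sum_{i>i_0}e/t_i\leq1$. Let $X$ be the sum over $i>i_0$ of independent variables uniform on $[-e/t_i,e/t_i]$. Then $|X|\leq1$, and the function
\[
h(t)=\EE e^{\mi tX}=\prod_{i>i_0}\frac{\sin(et/t_i)}{et/t_i}
\]
is real and even. Each factor with $t_i\leq t$ has modulus at most $1/e$. Hence $|h(t)|\leq Ce^{-w(t)}$ for $t\geq1$.

We define the sequences $\phi$ and $f$ by
\begin{equation}
g_\phi(x)=\sum_{j\in\mathbb Z}(-1)^jh(j)\,x^{j^2},\qquad g_f=(g_\phi)^d .
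\end{equation}
Clearly $f(0)=1$. If $k=j_1^2+\cdots+j_d^2\geq1$, then some coordinate satisfies $d\,j_i^2\geq k$, and the other coordinates determine it up to a sign. Therefore
\begin{equation}
|f(k)|\leq2d\Big(\sum_{j\in\mathbb Z}|h(j)|\Big)^{d-1}Ce^{-W(k)},
\end{equation}
which is the required decay.

For $\re\sigma>0$ the Poisson summation formula gives
\begin{equation}
g_\phi(e^{-\sigma})=\EE\sum_{j\in\mathbb Z}e^{\mi j(X+\pi)-\sigma j^2}=\sqrt{\frac\pi\sigma}\ \EE\sum_{l\in\mathbb Z}\exp\Big[-\frac{(X+\pi+2\pi l)^2}{4\sigma}\Big].
\end{equation}
Since $|X+\pi+2\pi l|\geq\pi-1>2$ for every $l$, we obtain
\begin{equation}
|g_\phi(e^{-\sigma})|\leq C|\sigma|^{-1/2}e^{-\re(1/\sigma)}\qquad\mbox{whenever }\re(1/\sigma)\geq1 .\label{theta}
\end{equation}
Letting $\sigma\downarrow0$ shows that $g_\phi(1)=0$, and hence that $\sum_kf(k)=0$.

Now let $x=1-\rho+\rho z$ with $|z|=1$, $z\neq1$ and $\rho$ small, and let $\sigma=-\ln x$. Then $\re\sigma>0$, the modulus $|\sigma|$ is of order $\rho|1-z|$, and
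\[
\re\frac1\sigma=\re\frac1{1-x}+O(1)=\frac1{2\rho}+O(1).
\]
The function $|1-z|^{-1/2}$ is integrable on the unit circle. Cauchy's formula and Eq.~(\ref{theta}) therefore give $|\Th_\rho\phi(j)|\leq C\rho^{-1/2}e^{-1/(2\rho)}$ for every $j$. Moreover $\sum_jj|\Th_\rho\phi(j)|\leq\sum_kk|\phi(k)|<\infty$. We use the first bound for $j\leq e^{1/(5\rho)}$ and the second for larger $j$, and find for small $\rho$
\begin{equation}
\|\Th_\rho\phi\|_1\leq C\rho^{-1/2}e^{-3/(10\rho)}+Ce^{-1/(5\rho)}\leq e^{-1/(6\rho)} .
\end{equation}
Finally $\Th_\rho f$ is the $d$-fold convolution of $\Th_\rho\phi$, so that $\|\Th_\rho f\|_1\leq e^{-d/(6\rho)}\leq e^{-H/\rho}$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{GC} G. Bianconi, Grand canonical ensembles of sparse networks and Bayesian inference, arXiv:2204.06466 (2022).
\bibitem{Exch} G. Bianconi, Statistical physics of exchangeable sparse simple networks, multiplex networks, and simplicial complexes, Phys. Rev. E \textbf{105}, 034310 (2022).
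\bibitem{Katzir} L. Katzir, E. Liberty, and O. Somekh, Estimating sizes of social networks via biased sampling, in Proc. WWW (2011).
\bibitem{Kurant} M. Kurant, C. T. Butts, and A. Markopoulou, Graph size estimation, arXiv:1210.0460 (2012).
\bibitem{Chen} L. Chen, A. Karbasi, and F. W. Crawford, Estimating the size of a large network and its communities from a random sample, in Advances in Neural Information Processing Systems (2016), p. 3072.
\bibitem{Kanade} V. Kanade, F. Mallmann-Trenn, and V. Verdugo, How large is your graph?, arXiv:1702.03959 (2017).
\bibitem{Frank} O. Frank, Estimation of the number of vertices of different degrees in a graph, J. Stat. Plan. Inference \textbf{4}, 45 (1980).
\bibitem{Zhang} Y. Zhang, E. D. Kolaczyk, and B. D. Spencer, Estimating network degree distributions under sampling: An inverse problem, with applications to monitoring social media networks, Ann. Appl. Stat. \textbf{9}, 166 (2015).
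\bibitem{KW} J. M. Klusowski and Y. Wu, Estimating the number of connected components in a graph via subgraph sampling, arXiv:1801.04339 (2018).
\bibitem{Xu} J. Xu, D. Zeng, J. Paisley, and Q. Zhao, Partially observed sparse graphs: The unknown sampling rate is a tail index, arXiv:2609.26199 (2026).
\bibitem{LP} A. Levina and V. Priesemann, Subsampling scaling, Nat. Commun. \textbf{8}, 15140 (2017), arXiv:1701.04277.
\bibitem{VV} G. Valiant and P. Valiant, Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs, in Proc. STOC (2011).
\bibitem{OSW} A. Orlitsky, A. T. Suresh, and Y. Wu, Optimal prediction of the number of unseen species, Proc. Natl. Acad. Sci. USA \textbf{113}, 13283 (2016).
\bibitem{JPW} S. Jana, Y. Polyanskiy, and Y. Wu, Extrapolating the profile of a finite population, in Proc. COLT (2020), arXiv:2005.10561.
\bibitem{Murai} F. Murai, B. Ribeiro, D. Towsley, and P. Wang, On set size distribution estimation and the characterization of large networks via sampling, arXiv:1209.0736 (2012).
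\bibitem{PSW} Y. Polyanskiy, A. T. Suresh, and Y. Wu, Sample complexity of population recovery, in Proc. COLT (2017), arXiv:1702.05574.
\bibitem{MS} A. Moitra and M. Saks, A polynomial time algorithm for lossy population recovery, in Proc. FOCS (2013).
\bibitem{Yannaros} N. Yannaros, The inverses of thinned renewal processes, J. Appl. Probab. \textbf{25}, 822 (1988).
\bibitem{SWM} M. P. H. Stumpf, C. Wiuf, and R. M. May, Subnets of scale-free networks are not scale-free: Sampling properties of networks, Proc. Natl. Acad. Sci. USA \textbf{102}, 4221 (2005).
\bibitem{Schm} K. Schm\"udgen, \emph{The Moment Problem} (Springer, 2017), Chap. 4.
\bibitem{Petrov} V. V. Petrov, \emph{Sums of Independent Random Variables} (Springer, 1975), Chap. VII.
\bibitem{DM} B. Davis and D. McDonald, An elementary proof of the local central limit theorem, J. Theor. Probab. \textbf{8}, 693 (1995).
\bibitem{McKay85} B. D. McKay, Asymptotics for symmetric 0-1 matrices with prescribed row sums, Ars Combin. \textbf{19A}, 15 (1985).
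\bibitem{McKay84} B. D. McKay, Asymptotics for 0-1 matrices with prescribed line sums, in \emph{Enumeration and Design} (Academic Press, 1984), p. 225.
\bibitem{Ingham} A. E. Ingham, A note on Fourier transforms, J. London Math. Soc. \textbf{9}, 29 (1934).
\end{thebibliography}

\end{document}
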